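# Mean Field Residual Networks with Arbitrary Activations: The Least Possible Gradient Explosion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how slowly gradients can explode in a wide, randomly initialized residual network without normalization or depth-dependent scaling. Earlier work computed the rate for particular families of activations. We optimize over all of them. In the full residual network of Yang and Schoenholz, **every** activation amplifies the squared gradient over $L$ blocks by at least $(1+cL)^4$, with $c>0$ explicit in terms of the first block. The $2/3$-power of ReLU attains the exponent. For branches with $k$ nonlinear layers and nonzero hidden biases, the optimal exponent over polynomially bounded activations is an explicit algebraic number $R_k$, and $4=R_1>R_2\approx2.87>R_3\approx2.44>\cdots\to1$. We also find the exact set of achievable pairs of forward and backward growth exponents. It follows that these networks are chaotic whenever their activations grow at most polynomially with depth. Finally, in a recent mean field model of transformers, every pointwise replacement for LayerNorm at least quadruples the gradient exponent. The main tool for deep branches is a sharp Hardy-type inequality for compositions.

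## 1 Introduction

Yang and Schoenholz [1] found that the activation function of a residual network controls the type of its gradient growth. Over $L$ blocks, the squared gradient grows like $\exp(\Theta(L))$ for ReLU and like $\exp(\Theta(\sqrt L))$ for tanh. For the $\alpha$-ReLU $\psi_\alpha(z)=z_+^\alpha$ it grows only polynomially, with exponent
$$\frac{\alpha^2}{(1-\alpha)(2\alpha-1)}.$$
They state this for $\alpha\in(3/4,1)$ and observe that on $(1/2,1)$ the expression has minimum 4, at $\alpha=2/3$.

This suggests that a better activation might do what normalization does. It might give linear or bounded gradient growth, or hold a network with polynomially growing activations on the edge of chaos. The question has since become a practical one, as pointwise functions are being designed to replace LayerNorm [5, 6].

We show that **the number 4 is a barrier for all activations**. No shape, oscillation or mixture of scales improves it. Deeper branches do improve it, and we find by exactly how much. We also determine the whole tradeoff between forward and backward growth, the two kinds of quantity that predicted test accuracy in [1].

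As in [1], the results concern initialization, with the width sent to infinity first. The body describes the results and the ideas behind them. Formal statements are in Appendix A and proofs are in Appendix B.

## 2 Background

The ordered and chaotic phases of feedforward networks were described in [2, 3], and [1] carried this analysis over to residual networks. For ReLU and other positively homogeneous branches, exponential explosion was studied in [8, 9]. Scaling the branches by $L^{-1/2}$ removes it [10, 11].

Doshi, He and Gromov [4] showed that LayerNorm with skip connections gives power-law gradient growth. Zhu et al. [5] replaced LayerNorm by a pointwise tanh, and Chen et al. [6] searched empirically for a better function. Alekseev [7] derived mean field recurrences for such transformers and found stretched-exponential growth for tanh-like functions.

These analyses of unnormalized networks treat homogeneous, roughly linear, or saturating activations. We know of no earlier polynomial lower bound valid for all activations. The closest result in spirit is that of Yang et al. [12], who showed that batch normalization makes gradients explode in *feedforward* networks for essentially any nonlinearity. There the forward pass has a fixed point, so only one scale of the activation matters. In a residual network the variance tends to infinity, and an activation may behave differently at every scale it visits.

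## 3 Preliminaries

A block of a **$k$-layer full residual network** of width $N$ maps $\underline x$ to $x$ by
$$h_1=w_1\underline x+b_1,\qquad h_{j+1}=w_{j+1}\phi_j(h_j)+b_{j+1}\quad(1\le j\le k),\qquad x=\underline x+h_{k+1}.$$
The entries of $w_j$ are $\mathcal N(0,\sigma_j^2/N)$ and those of $b_j$ are $\mathcal N(0,\tau_j^2)$. All entries in all blocks are independent. Activations and variances are the same in every block.

We assume that all $\sigma_j>0$ and that $\tau_2,\dots,\tau_k>0$. For $k=1$ the second condition is empty, and we recover the full residual network of [1] with $(\sigma_w,\sigma_b,\sigma_v,\sigma_a)=(\sigma_1,\tau_1,\sigma_2,\tau_2)$.

Write $\mathrm V\phi(q)=\mathbb E\,\phi(\sqrt qZ)^2$ for a standard Gaussian $Z$.

**Definition.** An **activation** is a nonconstant, locally absolutely continuous $\phi:\mathbb R\to\mathbb R$ with $\mathrm V\dot\phi(q)<\infty$ for all $q>0$. It is **moderate** if $\mathrm V\dot\phi(q)$ grows at most polynomially as $q\to\infty$.

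By Cauchy–Schwarz, $\mathrm V\phi$ is then finite too. Nonconstant Lipschitz functions and the $\psi_\alpha$ with $\alpha>1/2$ are moderate.

Starting from $p^{(0)}>0$, the mean squared activation $p$ and the mean squared gradient $\chi$ obey
$$q_1=\sigma_1^2\underline p+\tau_1^2,\qquad q_{j+1}=\sigma_{j+1}^2\mathrm V\phi_j(q_j)+\tau_{j+1}^2,\qquad p=\underline p+q_{k+1},$$
$$\underline\chi=\Big(1+\sigma_1^2\prod_{j=1}^k\sigma_{j+1}^2\mathrm V\dot\phi_j(q_j)\Big)\chi.\tag{1}$$
Such recurrences are justified in great generality in [13]. Lemma B.1 gives a direct proof for our class, which includes singular derivatives. It uses no gradient independence axiom.

**Definition.** The **gradient ratio** is $G_L=\chi^{(0)}/\chi^{(L)}$. The **forward and backward exponents** are
$$\beta=\limsup_{L\to\infty}\frac{\log p^{(L)}}{\log L},\qquad r=\limsup_{L\to\infty}\frac{\log G_L}{\log L}.$$
For two inputs of equal length, $e^{(L)}$ denotes their mean field cosine after $L$ blocks.

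**Asymptotic notation.** Positive constants $c,C$ may change from line to line. They may depend on the activations, the variances, $p^{(0)}$, $k$ and the auxiliary exponent $\alpha$ below, but never on depth.

## 4 Overview

Let $t$ be the standard deviation entering a nonlinear layer, $\Phi(t)$ the one leaving it, and $E(t)/t$ the factor by which the layer multiplies the squared gradient. Every activation satisfies
$$\dot\Phi^2\le\dot E.$$
So $E$ accumulates an energy of $\Phi$ over all smaller scales. If $\Phi$ grows quickly, it builds up energy quickly. If it grows slowly, the network needs many blocks to reach larger $t$, and it pays for the existing energy in each of them. For $k=1$, one potential function balances these effects and yields the exponent 4.

For $k\ge2$ the costs of the layers multiply, and each layer changes the scale seen by the next. One could hope to make the layers expensive at different scales. To exclude this, we construct a functional on test functions that each layer increases by at most a fixed factor, up to an additive constant. The factor is exactly the one attained by a power function, so nothing is lost under composition. This gives Proposition B.7.

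## 5 Theoretical Results

### 5.1 One nonlinear layer

**Every activation satisfies $G_L\ge(1+cL)^4$ at every depth** (Theorem A.1). The constant is explicit, so the theorem also applies when the activation and variances are tuned to $L$.

For example, fix $\phi,\sigma_v,\sigma_a$ and $\sigma_b>0$, and let $\sigma_w\le1$ vary with $L$. Then bounded $G_L$ forces $\sigma_w^2L=O(1)$. This is the contour found for tanh in [1], now shown to be necessary for every activation.

### 5.2 Deeper branches

**The smallest backward exponent is $R_k=\alpha_k^{2k}/(2\alpha_k-1)^{k+1}$, where $\alpha_k^k=2(1-\alpha_k)$** (Theorem A.2). It is attained by using $\psi_{\alpha_k}$ in every layer.

| $k$ | optimal power $\alpha_k$ | its forward exponent | $R_k$ |
|---|---|---|---|
| 1 | $2/3$ | $3$ | $4$ |
| 2 | $\sqrt3-1$ | $2.15\ldots$ | $\frac43+\frac8{3\sqrt3}=2.87\ldots$ |
| 3 | $0.77\ldots$ | $1.84\ldots$ | $2.43\ldots$ |
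| $\to\infty$ | $\to1$ | $\to1$ | $\downarrow1$ |

Some assumption like ours on hidden biases is needed to exclude branches that switch themselves off. Take $k=2$, $\tau_2=0$, $\tau_3>0$, a smooth compactly supported $\phi_1$, and $\phi_2(z)=z^3$. The branch then tends to a pure bias, the factor in (1) is $1+O(l^{-3/2})$ at block $l$, and $G_L$ is bounded.

### 5.3 Forward versus backward growth

For $k=1$, a pair $(\beta,r)$ with $r<\infty$ is achieved by a moderate activation **exactly when**
$$\beta>2\qquad\text{and}\qquad r\ge\frac{(\beta-1)^2}{\beta-2}.$$
Theorem A.3 gives the region for every $k$. It always lies strictly above the line $r=\beta$. Since $G_Lp^{(0)}/p^{(L)}$ is the amplification of $1-e$ for nearly parallel inputs, **polynomial forward growth forces chaos**.

### 5.4 Pointwise replacements for LayerNorm

In the simplified transformer recurrences of [7], LayerNorm gives $G_L$ an exponent $\zeta\le1$. **Every pointwise replacement gives an exponent of at least $4\zeta$** (Theorem A.4). Without attention, the comparison is $L$ against $L^4$.

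## 6 Conclusion

The power activations studied in [1] are extremal among all moderate activations, for every branch depth and every achievable forward exponent with polynomial gradients. This settles how far the choice of activation alone can reduce the rate of gradient explosion in these networks.

The optimality is asymptotic in depth and is not a claim about training. Indeed, [6] reports that an odd $2/3$-power failed to train as a LayerNorm replacement in ViT-Base.

**Open Problems.** We do not know whether the logarithmic factor in Theorem A.2 is needed for $k\ge2$. Gated units, which act on several preactivations at once, are not covered. Nor is the limit of large depth at fixed width.

## References

[1] G. Yang, S. Schoenholz. Mean field residual networks: On the edge of chaos. NeurIPS 2017.

[2] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS 2016.

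[3] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. ICLR 2017.

[4] D. Doshi, T. He, A. Gromov. Critical initialization of wide and deep neural networks using partial Jacobians. NeurIPS 2023.

[5] J. Zhu, X. Chen, K. He, Y. LeCun, Z. Liu. Transformers without normalization. CVPR 2025.

[6] M. Chen, T. Lu, J. Zhu, M. Sun, Z. Liu. Stronger normalization-free transformers. arXiv:2512.10938.

[7] S. Alekseev. Subcritical signal propagation at initialization in normalization-free transformers. arXiv:2604.11890.

[8] B. Hanin, D. Rolnick. How to start training: The effect of initialization and architecture. NeurIPS 2018.

[9] H. Zhang, Y. Dauphin, T. Ma. Fixup initialization: Residual learning without normalization. ICLR 2019.

[10] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, J. Rousseau. Stable ResNet. AISTATS 2021.

[11] P. Marion, A. Fermanian, G. Biau, J.-P. Vert. Scaling ResNets in the large-depth regime. arXiv:2206.06929.

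[12] G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, S. Schoenholz. A mean field theory of batch normalization. ICLR 2019.

[13] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

# Appendices

## A A Listing of Main Theorems

**Theorem A.1.** Let $k=1$ and let $\phi$ be any activation. Put $q=\sigma_w^2p^{(0)}+\sigma_b^2$ and
$$d=\min\{1,\ \sigma_v^2\sigma_w^2\mathrm V\dot\phi(q)\},\qquad\theta=\min\Big\{1,\ \frac{q\,\sigma_v^2\mathrm V\dot\phi(q)}{\sigma_v^2\mathrm V\phi(q)+\sigma_a^2}\Big\}.$$
Then for every $L\ge0$,
$$G_L\ge\Big(1+\frac{\theta dL}{30}\Big)^4.$$
For $\phi=\psi_{2/3}$ we have $G_L=\Theta(L^4)$.

**Theorem A.2.** Let $\alpha_k\in(1/2,1)$ solve $\alpha^k=2(1-\alpha)$, and let $R_k=\alpha_k^{2k}/(2\alpha_k-1)^{k+1}$. All moderate activations $\phi_1,\dots,\phi_k$ give $r\ge R_k$. More precisely, if $r<\infty$, then
$$G_L\ge cL^{R_k}(\log L)^{-C}\qquad(L\ge2).$$
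If every $\phi_j$ is $\psi_{\alpha_k}$, or its Lipschitz variant $\min(\psi_1,\psi_{\alpha_k})$, then $G_L=\Theta(L^{R_k})$. The sequence $R_k$ strictly decreases to 1.

**Theorem A.3.** Fix $k$, the variances and $p^{(0)}$. A pair $(\beta,r)$ with $r<\infty$ is achieved by moderate activations if and only if
$$\frac{2^k}{2^k-1}<\beta<\infty\qquad\text{and}\qquad r\ge\beta\Big(\frac{\alpha^2}{2\alpha-1}\Big)^k,\quad\text{where }\alpha=\Big(1-\frac1\beta\Big)^{1/k}.$$
Consequently, for moderate activations with $\beta<\infty$, the angular sensitivity
$$S_L=\lim_{e^{(0)}\uparrow1}\frac{1-e^{(L)}}{1-e^{(0)}}$$
satisfies $\limsup_L\log S_L/\log L\ge r-\beta>0$.

**Theorem A.4.** Let $f$ be any activation, $\sigma>0$ and $\zeta\in(0,1]$. Starting from $q>0$, let each block perform two steps.

1. *Attention.* Increase $q$ by any amount in $[0,(1-\zeta)\sigma^2\mathrm Vf(q)]$.
2. *MLP.* Multiply the gradient ratio by $1+\zeta\sigma^2\mathrm V\dot f(q)$, then increase $q$ by $\zeta\sigma^2\mathrm Vf(q)$.

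After $L$ blocks, $G_L\ge cL^{4\zeta}$.

The recurrences of [7, Results 3.1 and 3.2] have this form, with $\zeta\sigma^2=\sigma_{21}^2/2$ and $(1-\zeta)\sigma^2=\sigma_{OV}^2$ in the notation used there. The LayerNorm exponent in [7, Result 3.4] is this $\zeta$. Theorem A.4 is a statement about those recurrences, whose derivation in [7] approximates attention.

## B Proofs

### B.1 Preliminary Lemmas

**Lemma B.1.** Fix $L$ and deterministic inputs with $\|x^{(0)}\|^2/N\to p^{(0)}$. Let $J=\partial x^{(L)}/\partial x^{(0)}$, and let $v$ be an independent standard Gaussian output gradient. Then $\|x^{(L)}\|^2/N\to p^{(L)}$ and $\|J^\top v\|^2/N\to G_L$ in probability.

*Proof.* Since $J$ is square, $\|J^\top v\|$ and $\|Jv\|$ have the same law given $J$. So we may propagate $v$ forward as a tangent vector. Say that a vector and its tangent have *type* $(p,\gamma)$ if their Gram matrix divided by $N$ tends to $\operatorname{diag}(p,\gamma)$ in probability. The initial type is $(p^{(0)},1)$.

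After a fresh affine layer, the coordinate pairs $(h_i,h_i')$ are conditionally i.i.d. Gaussian. Their covariance tends to the nondegenerate matrix $\operatorname{diag}(q,\sigma^2\gamma)$, where $q=\sigma^2p+\tau^2$. With probability tending to one, their density is thus at most a constant times a fixed Gaussian density. Under that density, $\phi(h)^2$, $\dot\phi(h)^2h'^2$ and $\phi(h)\dot\phi(h)h'$ are integrable.

The weak law for uniformly integrable triangular arrays now gives type $(\mathrm V\phi(q),\sigma^2\gamma\,\mathrm V\dot\phi(q))$ after the nonlinearity. At the skip connection, the normalized cross terms are conditionally centered with variance $O(1/N)$, so types add. Induction gives (1). ∎

We now rewrite (1) in terms of standard deviations. Put
$$\Phi_j(t)^2=\sigma_{j+1}^2\mathrm V\phi_j(t^2)+\tau_{j+1}^2,\qquad E_j(t)=t\,\sigma_{j+1}^2\mathrm V\dot\phi_j(t^2),$$
except that for $j=k$ both right sides are multiplied by $\sigma_1^2$. Given $t>0$, let $t_1=t$ and $t_{j+1}=\Phi_j(t_j)$. Define
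$$\Phi(t)=t_{k+1},\qquad g(t)=\frac{\Phi(t)}t,\qquad D(t)=\prod_{j=1}^k\frac{E_j(t_j)}{t_j},$$
$$\kappa_j(t)=\frac{tE_j(t)}{\Phi_j(t)^2},\qquad K(t)=\prod_{j=1}^k\kappa_j(t_j)=\frac{D(t)}{g(t)^2}.$$
With $\xi_l^2=\sigma_1^2p^{(l-1)}+\tau_1^2$, the dynamics become
$$\xi_{l+1}^2=\xi_l^2+\Phi(\xi_l)^2,\qquad G_L=\prod_{l=1}^L(1+D(\xi_l)).\tag{2}$$
Since $\Phi$ is positive and continuous, $\xi_l\to\infty$.

**Lemma B.2.** The functions $\Phi_j,E_j$ are positive and smooth, and $\dot\Phi_j^2\le\dot E_j$. Hence for $t'\le t$,
$$(\Phi_j(t)-\Phi_j(t'))^2\le(t-t')(E_j(t)-E_j(t')).\tag{3}$$

*Proof.* For some $a>0$ and $b\ge0$,
$$\Phi_j^2=a\,\mathbb E\phi_j(tZ)^2+b,\qquad E_j=\frac a{\sqrt{2\pi}}\int\dot\phi_j(z)^2e^{-z^2/2t^2}dz.$$
These Gaussian integrals are positive and smooth in $t$. Differentiating gives
$$\Phi_j\dot\Phi_j=a\,\mathbb E[\phi_j(tZ)\,Z\dot\phi_j(tZ)],\qquad\dot E_j=a\,\mathbb E[Z^2\dot\phi_j(tZ)^2].$$
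Both inequalities follow from Cauchy–Schwarz. ∎

Let $t_*=\min(\xi_1,\tau_2,\dots,\tau_k)>0$. If $t\ge\xi_1$, then $t_1,\dots,t_k\ge t_*$.

**Lemma B.3.**

(a) For $t\ge t_*$, we have $\max_{[t_*,t]}\Phi_j\le(1+Ct^{-1/2})\sqrt{tE_j(t)}$. In particular $\kappa_j\ge c$ there.

(b) Suppose $\xi_1\le t'\le t$ and $t_{i+1}\le t'_{i+1}$ for some $1\le i\le k$. Then $t/t'\le CK(t)^{2^k}$.

(c) $\liminf_{t\to\infty}K(t)\ge1$.

(d) For moderate activations and $t\ge\xi_1$, we have $\Phi(t)\ge c(2+t)^{-C}$ and
$$\Big|\frac{d\log g}{d\log t}\Big|+\Big|\frac{d\log K}{d\log t}\Big|\le C\log^k(2+t).$$

*Proof.* (a) By (3), the maximum is at most $\Phi_j(t_*)+\sqrt{tE_j(t)}$. Also $E_j(t)\ge E_j(t_*)>0$.

(b) Take $i$ minimal and put $\rho_j=t_j/t'_j$, so that $\rho_j\ge1$ for $j\le i$. By (a) and the monotonicity of $E_j$,
$$CK(t)\ge\kappa_j(t_j)\ge\rho_j\rho_{j+1}^{-2}\kappa_j(t'_j)\ge c\rho_j\rho_{j+1}^{-2}\qquad(j\le i).$$
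Iterate $\rho_j\le CK(t)\rho_{j+1}^2$ downward from $\rho_{i+1}\le1$, and use $K\ge c$.

(c) Suppose $K(t)\le1$ along a sequence $t\to\infty$. Then each $\kappa_j(t_j)\le C$, so $t_{j+1}^2\ge ct_j$ and every $t_j\to\infty$. By (a), each $\kappa_j(t_j)\ge1-o(1)$.

(d) Let $T$ be $E_j$ or $t\Phi_j^2$. It has the form $\int e^{-z^2/2t^2}\mu(dz)$ for a positive measure $\mu$. So $T$ is nondecreasing, and $\log T$ is convex in $t^{-2}$. Convexity gives
$$0\le\frac{t\dot T(t)}{T(t)}\le\frac83\log\frac{T(2t)}{T(t)}\le C\log(2+t)\qquad(t\ge t_*),$$
because $T$ is polynomially bounded by moderateness and (a). All $t_j$ are polynomially bounded in $t$, so the chain rule gives the derivative bound. The lower bound on $\Phi$ follows from $t_k\Phi_k(t_k)^2\ge c$. ∎

### B.2 One Nonlinear Layer

Here $k=1$ and we drop the index $j$. In the notation of Theorem A.1, $\theta=\min(1,\kappa(\xi_1))$ and $d=\min(1,D(\xi_1))$. Define the potential
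$$y(t)=\max\Big\{\frac{\Phi(t)^2}{E(t)^2},\ \frac t{2E(t)}\Big\}.$$

**Lemma B.4.** For $t\ge\xi_1$ we have $\kappa\ge\theta$ and $\frac1{2D}\le y\le\frac1{\theta D}$. If $0\le t_+^2-t^2\le\lambda\Phi(t)^2$ with $\lambda\in[0,1]$, then
$$y(t_+)\le y(t)\min\{(1+\lambda D(t)/8)^2,\ 1+D(t)/2\}.$$

*Proof.* By (3) and Cauchy–Schwarz,
$$\sqrt\theta\,\Phi(t)\le\sqrt{\xi_1E(\xi_1)}+\sqrt{(t-\xi_1)(E(t)-E(\xi_1))}\le\sqrt{tE(t)}.$$
Thus $\kappa\ge\theta$. The two entries of $y$ equal $1/(\kappa D)$ and $1/(2D)$, which gives the bounds on $y$.

Write $E(t_+)=(1+\epsilon)E(t)$ with $\epsilon\ge0$. Since $t_+-t\le\lambda\Phi^2/2t$, (3) gives $\Phi(t_+)\le\Phi(t)(1+\sqrt{\epsilon\lambda D/2})$. The last factor is at most $(1+\epsilon)(1+\lambda D/8)$, and also at most $\sqrt{(1+\epsilon)(1+D/2)}$. This handles the first entry of $y(t_+)$. For the second,
$$\frac{t_+}{2E(t_+)}\le\frac t{2E}+\frac{\lambda D}4\,\frac{\Phi^2}{E^2}\le y(t)(1+\lambda D/4).\qquad∎$$

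*Proof of Theorem A.1.* Put $D_l=D(\xi_l)$ and $Y_l=y(\xi_l)+1/\theta$. For $0\le D\le1$,
$$(1+D/8)^2\le(1+D)^{1/4}+D^2/8,\qquad(1+D)^{1/4}\ge1+D/6.$$
So if $D_l\le1$, Lemma B.4 gives
$$Y_{l+1}\le y(\xi_l)(1+D_l)^{1/4}+\frac{1+D_l/8}\theta\le Y_l(1+D_l)^{1/4}.$$
If $D_l>1$, it gives $Y_{l+1}\le\frac{1+D_l/2}{\theta D_l}+\frac1\theta\le\frac5{2\theta}$. Also $Y_1\le\frac2{\theta d}$. By induction,
$$Y_l\le\frac5{2\theta d}\,G_{l-1}^{1/4}.$$
Since $\min(1,D_l)\ge1/(2Y_l)$, we obtain
$$G_l^{1/4}-G_{l-1}^{1/4}\ge\tfrac16G_{l-1}^{1/4}\min(1,D_l)\ge\frac{\theta d}{30}.$$
Sum over $l$. The statement about $\psi_{2/3}$ is a case of Lemma B.9. ∎

*Proof of Theorem A.4.* Use $\Phi^2=\sigma^2\mathrm Vf(t^2)$ and $E=t\sigma^2\mathrm V\dot f(t^2)$, with $\xi_1^2$ the initial value of $q$. Lemma B.4 applies to the two steps with $\lambda=1-\zeta$ and $\lambda=\zeta$. In particular, a step increases $y$ by at most $1/\theta$.

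Let $y_0,y_1,y_2$ be the successive potentials in one block, and $D_0,D_1$ the values of $D$ before its two steps. There are three cases.

- If $\min(y_0,y_1)\le2/\theta$, then $y_2\le4/\theta$.
- Otherwise, if $y_1\le y_0/2$, then $y_2\le y_0$.
- Otherwise $D_0,D_1\le1/2$ and $y_0D_1\le2/\theta$. Monotonicity of $E$ gives $D_0\le D_1\sqrt{1+D_0/\theta}$, and hence $D_0\le D_1+CD_1^2$. By Lemma B.4,
$$y_2\le y_0(1+D_1/4+CD_1^2)\le y_0(1+\zeta D_1)^{1/(4\zeta)}+CD_1.$$

So for a large constant $C_0$, either $y_2\le4/\theta$ or $y_2+C_0\le(y_0+C_0)(1+\zeta D_1)^{1/(4\zeta)}$. By induction, in block $l$ both $y_0$ and $y_1$ are at most $CG_{l-1}^{1/(4\zeta)}$. Therefore $D_1\ge cG_{l-1}^{-1/(4\zeta)}$, and $G_l^{1/(4\zeta)}$ increases by at least a constant in every block. ∎

### B.3 A Hardy-Type Inequality for Compositions

Fix $\alpha\in(1/2,1)$ and put
$$P=\frac\alpha{1-\alpha},\qquad\nu=\frac{P-1}2,\qquad\bar\kappa=\frac{\alpha^2}{2\alpha-1},\qquad H=\frac{\bar\kappa^{-\nu}}\alpha=\Big(1-\frac1P\Big)^\nu\Big(1+\frac1P\Big)^{\nu+1}.$$
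Let $v_0=P/(P-1)$ and $M=Pv_0^{P-1}$. Define the convex, nondecreasing function
$$\Lambda(v)=\begin{cases}v_+^P,&v\le v_0,\\v_0^P+M(v-v_0),&v\ge v_0.\end{cases}$$

**Lemma B.5.** We have $HM>M+1$. Moreover, if $u,v\ge0$, $\kappa>0$ and $\tilde v\le uv+\frac12(1-u^2/\kappa)$, then
$$\kappa^{-\nu}\big(\Lambda(\tilde v)+\tilde v-1\big)\le Hu\Lambda(v)+\big((M+1)\kappa^{-\nu}-HM\big)_+uv.\tag{4}$$

*Proof.* **An auxiliary function.** We claim that
$$f(z)=(P+1)(1-z^2)^\nu-P-(1-z)^{2\nu}$$
is positive on $(0,1/P]$. We have $f(0)=0$. The derivative $\dot f$ has the sign of $(1-z)^\nu-(P+1)z(1+z)^{\nu-1}$, which decreases from 1. So it suffices to check $z=1/P$.

Let $\eta(z)=-\frac{1-z}z\log(1-z)$. At $z=1/P$,
$$(P+1)(1-z^2)^\nu\ge P+1-\tfrac12\eta(z^2),\qquad(1-z)^{2\nu}=e^{-\eta(z)}\le1-\eta(z)+\tfrac12\eta(z)^2.$$
Thus $f(z)\ge\eta(z)-\frac12\eta(z^2)-\frac12\eta(z)^2$. Now
$$\eta(z)-\tfrac12\eta(z^2)=\frac{1-z}{2z^2}\big[(1-z)\log(1-z)+(1+z)\log(1+z)\big]>\frac{1-z}2,$$
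because the bracket equals $\sum_{n\ge1}z^{2n}/(n(2n-1))$. Also $\eta(z)^2\le1-z$, by the standard bound $-\log(1-z)\le z/\sqrt{1-z}$. This proves the claim.

**A bound on $\Lambda$.** Let $\Delta(v)=(2v-1)_+^{\nu+1}-\Lambda(v)-v+1$, so that $\Delta(1)=0$.

- For $v\le1$, the inequality $(2v-1)_+\le v_+^2$ gives $\dot\Delta(v)\le v_+^{2\nu}-1\le0$.
- For $1<v\le v_0$, we have $\dot\Delta(v)=v^{2\nu}f(1-1/v)>0$. At $v=v_0$ this reads $HM-M-1>0$.
- For $v\ge v_0$, $\dot\Delta$ is increasing.

Hence $\Delta\ge0$ on $\mathbb R$.

**Conclusion.** Put $w=\min(v,v_0)$, so that $\Lambda(v)=w^P+M(v-w)$. The function $s\mapsto\Lambda(s)+s-1$ is increasing and $(M+1)$-Lipschitz. Together with $\Delta\ge0$, this gives
$$\Lambda(\tilde v)+\tilde v-1\le(2uw-u^2/\kappa)_+^{\nu+1}+(M+1)u(v-w).$$
The first term vanishes if $uw=0$. Otherwise, with $s=u/(\kappa w)$, it equals $\kappa^\nu uw^P\,s^\nu(2-s)_+^{\nu+1}$. The maximum of $s^\nu(2-s)_+^{\nu+1}$ is $H$, attained at $s=1-1/P$. This gives (4). ∎

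For a positive, locally Lipschitz function $U$ on $[t_0,\infty)$, define
$$h_U=(U/t)^{2\nu},\qquad v_U=t\dot U/U,\qquad I(U)=\int_{t_0}^\infty h_U\Lambda(v_U)\frac{dt}t.$$
Since $t\dot h_U=2\nu h_U(v_U-1)$,
$$\int_{t_0}^Th_U(1-v_U)\frac{dt}t=\frac{h_U(t_0)-h_U(T)}{2\nu}.\tag{5}$$
Call $U$ a **$Q$-test function** if it is also nondecreasing and $U(t)\le Qt$.

We use twice a basic fact about the running maximum $F^*$ of a locally Lipschitz function $F$. It is locally Lipschitz, and almost everywhere either $\dot F^*=0$ or $(F^*,\dot F^*)=(F,\dot F)$.

**Lemma B.6.** Fix $j$ and $Q$. There is a constant $C$ with the following property. For every $t_0\ge t_*$ and every $Q$-test function $U$ on $[\Phi_j(t_0),\infty)$, there is a $C$-test function $\tilde U$ on $[t_0,\infty)$ such that
$$I(\tilde U)\le H\,I(U)+C,$$
and $\tilde U(t)\ge U(\Phi_j(t))\sqrt{t/E_j(t)}$ whenever $t\ge t_0$ and $\Phi_j(t)\ge\Phi_j(t_0)$.

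*Proof.* Put
$$\Psi(t)=\max_{[t_0,t]}\Phi_j,\qquad u=t\dot\Psi/\Psi,\qquad\kappa=tE_j/\Psi^2,\qquad U_0=U(\Psi)\sqrt{t/E_j}.$$
By Lemma B.2, $\dot\Psi^2\le\dot E_j$, that is, $t\dot E_j/E_j\ge u^2/\kappa$. So almost everywhere
$$h_{U_0}=\kappa^{-\nu}h_U(\Psi),\qquad v_{U_0}\le u\,v_U(\Psi)+\tfrac12(1-u^2/\kappa).$$
Products with $u$ are read as zero where $u=0$.

Multiply (4) by $h_U(\Psi)$ and integrate over $[t_0,T]$ against $dt/t$. Since $u\,dt/t=d\Psi/\Psi$, the first term on the right contributes at most $H\,I(U)$.

Lemma B.3(a) gives $\kappa^{-1/2}\le1+Ct^{-1/2}$, uniformly in $t_0$. Because $HM>M+1$, the coefficient of $uv$ in (4) is bounded and vanishes beyond a constant $\bar t$. So the second term contributes nothing if $t_0\ge\bar t$. Otherwise it contributes at most
$$C\int_{\Psi(t_0)}^{\Psi(\bar t)}h_Uv_U\frac{ds}s.$$
This is bounded by (5), since $h_U\le Q^{2\nu}$ and the limits lie in a fixed compact subset of $(0,\infty)$.

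We also have $U_0/t\le Q\kappa^{-1/2}\le C$. Applying (5) to $U_0$ on the left side and letting $T\to\infty$ gives $I(U_0)\le H\,I(U)+C$.

Let $\tilde U$ be the running maximum of $U_0$. Since $\Lambda\ge0$ and $\Lambda(0)=0$, we have $I(\tilde U)\le I(U_0)$. The pointwise bound holds because $U$ is nondecreasing. ∎

**Proposition B.7.** For all $\xi_1\le y\le y'$ and $X\ge\max_{[y,y']}\Phi$,
$$\int_y^{y'}K(t)^{-\nu}\frac{dt}t\le H^k\log\frac X{\Phi(y)}+C,$$
with $C$ independent of $y,y',X$.

*Proof.* Write $y_1=y$ and $y_{j+1}=\Phi_j(y_j)$. Start with the 1-test function $U_{k+1}(s)=\min(s,X)$ on $[\Phi(y),\infty)$. It has $I(U_{k+1})=\log(X/\Phi(y))$. Apply Lemma B.6 for $j=k,\dots,1$ to obtain $U_j$ on $[y_j,\infty)$.

Convexity gives $\Lambda(v)\ge1+P(v-1)$. So by (5),
$$\int_y^{y'}h_{U_1}\frac{dt}t\le I(U_1)+C\le H^k\log\frac X{\Phi(y)}+C.$$
Let $t\in[y,y']$. If $t_j\ge y_j$ for all $j\le k+1$, then $U_1(t)\ge\Phi(t)/\sqrt{D(t)}$, which says that $h_{U_1}(t)\ge K(t)^{-\nu}$. Otherwise Lemma B.3(b) gives $K(t)^{-\nu}\le C(t/y)^{-\nu/2^k}$. Points of this second kind contribute at most a constant. ∎

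### B.4 Backward Dynamics for Deep Branches

Put
$$A=\bar\kappa^k(1+1/\nu),\qquad B=\bar\kappa^k\alpha^{-k}/\nu.$$
The tangent line to the convex function $s\mapsto s^{-1/\nu}$ at $s=\bar\kappa^{-k\nu}$ shows that
$$\min(K,A)\ge A-BH^{-k}K^{-\nu}\qquad(K>0).\tag{6}$$
Taking $K=1$ and using $H>1$ gives $A-B\le1$. Since $\nu+1=1/(2(1-\alpha))$, we have $A=B$ exactly when $\alpha=\alpha_k$. The common value is then $R_k$.

**Lemma B.8.** Suppose the activations are moderate and $r<\infty$. As $l\to\infty$ through indices with $g(\xi_l)\le l^{-1/4}$,
$$\log G_l\ge2A\log\xi_l-2B\log\Phi(\xi_l)-o(\log l).$$
If $\alpha=\alpha_k$, the error is $O(\log\log l)$.

*Proof.* By Lemma B.3(c), for each $\epsilon\in(0,1)$ and all large $t$ we have $1+D\ge(1+g^2)^{1-\epsilon}$. So (2) gives
$$\log G_m\ge2(1-\epsilon)\log\xi_{m+1}-C_\epsilon.\tag{7}$$
In particular $\xi_m$ grows at most polynomially.

Let $l$ be large, and put $n=\log l$, $t=\xi_l$ and $X=\Phi(t)$. By Lemma B.3(d), $g(t)\ge l^{-C}$. Moreover, on $[\xi_1,2t]$ both $\log g$ and $\log K$ are $Cn^k$-Lipschitz in the logarithm of their argument.

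**Step 1: $K(t)\le Cn^{k+1}$.** On the window $[t,t\exp(n^{-k})]$, the functions $g$ and $K$ vary by bounded factors. The trajectory therefore spends $\Theta(n^{-k}g(t)^{-2})$ blocks there, and leaves by block $l^C$. Since $r<\infty$,
$$n^{-k}g(t)^{-2}\log\big(1+cK(t)g(t)^2\big)\le Cn.$$
As $n^{k+1}g(t)^2\to0$, the claim follows.

**Step 2: passing to a running maximum.** Let $t'$ be the first point of $[\xi_1,t]$ with $\Phi(t')\ge X$. Lemma B.3(b) and Step 1 give $t/t'\le n^C$.

If $t'=\xi_1$, then $t\le n^C$, and Lemma B.3(d) gives $g(t)\ge n^{-C}$. This contradicts $g(t)\le l^{-1/4}$. Hence $t'>\xi_1$, and $\Phi\le X$ on $[\xi_1,t']$.

**Step 3: comparing the product with an integral.** Put $\delta=n^{-k-1}$. Let $m$ be the last index with $\xi_m\le t'$ and $g(\xi_m)^2\ge\delta$. It exists for large $l$, because $g(\xi_1)>0$. Write $y=\xi_m$ and $z=\xi_{m+1}$. Then
$$z\le\Phi(y)\sqrt{1+1/\delta}.$$

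Consider a later block $i$ with $\xi_i\le t'$. It has $i\le l$ and $g(\xi_i)^2<\delta$. So $K$ varies by a factor $1+O(1/n)$ on $[\xi_i,\xi_{i+1}]$, and
$$\log(1+D(\xi_i))\ge(1-A\delta)\min(K(\xi_i),A)\,g(\xi_i)^2\ge\Big(1-\frac Cn\Big)\,2\int_{\xi_i}^{\xi_{i+1}}\min(K,A)\frac{ds}s.$$
These integrals sum to $O(n)$. If $z\le t'$, the intervals cover $[z,t']$. Then (6) and Proposition B.7 on $[y,t']$ give
$$\log\frac{G_l}{G_m}\ge2A\log\frac{t'}z-2B\log\frac X{\Phi(y)}-C.$$
If $z>t'$, this inequality holds too, because its right side is negative. Substituting the bounds on $t/t'$ and $z/\Phi(y)$ yields
$$\log G_l\ge2A\log t-2B\log X+\big[\log G_m-2(A-B)\log z\big]-O(\log n).$$

If $A=B$, the bracket is nonnegative. In general, (7), $A-B\le1$ and $-C\le\log z\le Cn$ show that it is at least $-C\epsilon n-C_\epsilon$ for every $\epsilon$. ∎

The next lemma provides the matching examples. For $k=1$ and $\omega=0$ it is the computation of [1].

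**Lemma B.9.** For $\alpha\in(1/2,1)$ and $\omega\ge0$, let $\phi(0)=0$ and
$$\phi(z)=z^\alpha\cos(\omega\log z),\qquad\phi(-z)=z^\alpha\sin(\omega\log z)\qquad(z>0).$$
This is a moderate activation, equal to $\psi_\alpha$ when $\omega=0$. If every $\phi_j=\phi$, then $p^{(L)}=\Theta(L^\beta)$ and $G_L=\Theta(L^{\beta\kappa^k})$, where
$$\beta=\frac1{1-\alpha^k},\qquad\kappa=\frac{\alpha^2+\omega^2}{2\alpha-1}.$$
The conclusions for $\omega=0$ also hold for $\min(\psi_1,\psi_\alpha)$.

*Proof.* For $z>0$,
$$\phi(z)^2+\phi(-z)^2=z^{2\alpha},\qquad\dot\phi(z)^2+\dot\phi(-z)^2=(\alpha^2+\omega^2)z^{2\alpha-2}.$$
Since $\mathbb E|Z|^{2\alpha}=(2\alpha-1)\mathbb E|Z|^{2\alpha-2}$, we get $\mathrm V\phi(q)=c_\alpha q^\alpha$ and $\mathrm V\dot\phi(q)=\kappa c_\alpha q^{\alpha-1}$, with $c_\alpha=\frac12\mathbb E|Z|^{2\alpha}$. Passing to the Lipschitz variant changes each by $O(q^{-1/2})$.

In both cases $\Phi(t)=\Theta(t^{\alpha^k})$ and $K(t)=\kappa^k+O(t^{-\epsilon})$ for some $\epsilon>0$. By (2), the increments of $\xi_l^{2(1-\alpha^k)}$ are $\Theta(1)$. Hence $\xi_l^2=\Theta(l^\beta)$ and $g(\xi_l)^2=\Theta(1/l)$. Finally, for some $\epsilon'>0$,
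$$\log(1+D(\xi_l))=\kappa^k\log(\xi_{l+1}^2/\xi_l^2)+O(l^{-1-\epsilon'}).$$
Sum over $l$. ∎

*Proof of Theorem A.2.* Suppose $r<\infty$. Some $l\in(L/2,L]$ has $\log(1+D(\xi_l))\le C\log L/L$. As $K\ge c$, it follows that $g(\xi_l)^2\le C\log L/L$. Lemma B.8 with $\alpha=\alpha_k$ gives
$$\log G_L\ge-2R_k\log g(\xi_l)-O(\log\log L)\ge R_k\log L-O(\log\log L).$$
Lemma B.9 with $\omega=0$ gives attainment, because $1-\alpha_k^k=2\alpha_k-1$.

For the last claim, let $F(u)=-2u-\log(2e^{-u}-1)$, the value of $\log\bar\kappa$ at $\alpha=e^{-u}$. The lower bound and Lemma B.9 show that
$$R_k=\min_{0<u<k\log2}\frac{\exp(kF(u/k))}{1-e^{-u}}>1.$$
The function $F$ is strictly convex with $F(0)=\dot F(0)=0$. So for fixed $u$, the quantity $kF(u/k)$ strictly decreases to 0 as $k$ grows. Hence $R_k$ strictly decreases. Letting $k\to\infty$ and then $u\to\infty$ shows that its limit is 1. ∎

*Proof of Theorem A.3.* Lemma B.9 realizes every pair in the stated region as $\alpha$ and $\omega$ vary.

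Conversely, suppose $r<\infty$. Then $0\le\beta<\infty$ by (7). Take a sequence of depths $L$ with $p^{(L)}=L^{\beta+o(1)}$. By (2), some $l\in(L,2L]$ satisfies
$$\Phi(\xi_l)^2\le\xi_{2L+1}^2/L\le L^{\beta-1+o(1)},\qquad\xi_l^2\ge L^{\beta-o(1)}.$$
So Lemma B.8 applies. For every $\alpha\in(1/2,1)$ it gives
$$r\ge A\beta-B(\beta-1)=\bar\kappa^k\Big[\beta+\frac{\beta-(\beta-1)\alpha^{-k}}\nu\Big].$$
If $\beta\le2^k/(2^k-1)$, the numerator in the bracket is nonnegative, and it is at least 1 when $\beta=0$. The right side then tends to infinity as $\alpha\downarrow1/2$, a contradiction. Thus $\beta>2^k/(2^k-1)$, and the choice $\alpha^k=1-1/\beta$ gives $r\ge\beta\bar\kappa^k$.

It remains to treat $S_L$. Let $a_n$ be the orthonormal Hermite coefficients of $\phi(\sqrt q\,\cdot)$. Two preactivations of variance $q$ and correlation $\rho$ give outputs with mean product $\sum_na_n^2\rho^n$. The left derivative of this sum at $\rho=1$ is $\sum_nna_n^2=q\mathrm V\dot\phi(q)$.

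By the chain rule, an infinitesimal mean squared distance between two inputs is therefore multiplied in each block by the factor in (1). Half of this distance is $(1-e)p$, so $S_L=G_Lp^{(0)}/p^{(L)}$. Hence $\limsup_L\log S_L/\log L\ge r-\beta$. This is infinite if $r=\infty$, and otherwise it is at least $\beta(\bar\kappa^k-1)>0$. ∎
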